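# A short convergence proof for a minimization method for symmetric eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galligani, Ruggiero and Zanni studied a method that computes an eigenpair of a real symmetric matrix by alternately minimizing the residual over the shift and over a hyperplane. We give a short proof of its convergence theorem, using one descent inequality and the convexity of a rational function between its poles. As in the original theorem, no shift is allowed to be exactly an eigenvalue. The method then converges to an eigenpair, with order four or five, unless two consecutive shifts coincide. This exception is missing from the original statement. We show that it does occur, but only for a set of starting vectors of measure zero.

**Keywords:** symmetric matrix, eigenvalue problem, minimization method, Rayleigh quotient, secular function, global convergence.

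## 1 Introduction

Let \(A\) be a real symmetric matrix of order \(n\). The solutions of the eigenproblem
\[
Ax=\rho x,\qquad x\neq 0,
\]
are zeros of \(\phi(x,\rho)=\|(A-\rho I)x\|^2\), where \(\|\cdot\|\) is the Euclidean norm. The Minimization Method (MM) fixes a vector \(d\ne0\), imposes \(d^Tx=1\), and minimizes \(\phi\) in \(\rho\) and in \(x\) by turns. Galligani, Ruggiero and Zanni ([4]) use it to accelerate inverse iteration. Their convergence theorem collects results of Di Lena, Peluso and Piazza ([2]), which we know only through the account in [4].

The proof in [4], the only earlier one known to us, has four parts. The map \(\Psi\) that sends one shift to the next is extended continuously across the spectrum. Cycles of period two are excluded. A theorem on the iteration of continuous real functions without such cycles (see [1]) is quoted to obtain convergence. Finally, the equality \(\Psi'=4\) at the fixed points that do not give eigenpairs is quoted from [2].

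This paper gives a proof that needs none of these four parts. The method never decreases a certain function \(f\) of the shift, and the poles of \(f\) are eigenvalues. Any other cluster point of the shifts is a strict local *minimum* of \(f\). A sequence along which \(f\) does not decrease can accumulate at such a point only by landing on it.

The ingredients are classical. The monotonicity of \(\phi\) and the orthogonal splitting of the residual both appear in [4]. Monotone residuals are also the basis of the analysis of the Rayleigh quotient iteration by Parlett and Kahan ([7]), where an unstable exceptional case arises too. On the unit sphere, Shen ([8]) shows that the Rayleigh residual has no local minima other than eigenvectors. The function \(f\) is the secular function of quadratic minimization on a sphere ([3]), and its convexity between poles is well known. The passage from vanishing steps and finitely many cluster points to convergence is a standard argument associated with Ostrowski ([6]; see also [5]). Our contribution is the observation that convexity and descent together give the whole theorem.

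The statement in [4] needs two corrections. It asserts convergence to an eigenvalue \(\rho^*\) whenever \(d\) is not orthogonal to the eigenspace of \(\rho^*\) and no shift is an eigenvalue. First, \(\rho^*\) has to mean *some* eigenvalue with this property, because the limit depends on the starting vector, as Section 5 of [4] itself observes. Second, the iteration may land exactly on a fixed point that is not an eigenvalue, which \(\Psi'=4\) does not prevent. In the next section we prove the theorem under the hypotheses of [4], with this single exception made explicit. In the last section we show that both corrections are necessary, that the exception has measure zero, and that a prescribed \(\rho^*\) is the limit when the first shift is close enough to it.

## 2 Convergence of the minimization method

Given \(x^{(0)}\) with \(d^Tx^{(0)}=1\), the MM computes, for \(k=0,1,2,\dots\),
\[
\rho_k=\arg\min_{\rho}\phi(x^{(k)},\rho)=\frac{x^{(k)T}Ax^{(k)}}{x^{(k)T}x^{(k)}},
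\qquad
x^{(k+1)}=\arg\min_{d^Tx=1}\phi(x,\rho_k).
\tag{1}
\]
As in [4], we assume throughout that no \(\rho_k\) is an eigenvalue of \(A\).

Write \(d=d_1+\dots+d_m\), where the \(d_j\) are the nonzero orthogonal projections of \(d\) onto the eigenspaces of \(A\). Let \(Ad_j=\lambda_jd_j\) and \(w_j=\|d_j\|^2>0\). Thus \(\Lambda=\{\lambda_1,\dots,\lambda_m\}\) lists, in any order, the distinct eigenvalues whose eigenspaces are not orthogonal to \(d\). For \(\rho\notin\Lambda\) put
\[
f(\rho)=\sum_{j=1}^m\frac{w_j}{(\lambda_j-\rho)^2},
\qquad
x(\rho)=\frac1{f(\rho)}\sum_{j=1}^m\frac{d_j}{(\lambda_j-\rho)^2}.
\tag{2}
\]
Then \(d^Tx(\rho)=1\) and \((A-\rho I)^2x(\rho)=d/f(\rho)\). Expanding the square gives
\[
\phi(x(\rho)+h,\rho)=\frac1{f(\rho)}+\|(A-\rho I)h\|^2
\qquad\text{whenever } d^Th=0.
\tag{3}
\]
Hence the minimum of \(\phi(\cdot,\rho_k)\) on the hyperplane is \(1/f(\rho_k)\), and it is attained only at \(x^{(k+1)}=x(\rho_k)\). It follows that \(\rho_{k+1}=\Psi(\rho_k)\), where \(\Psi(\rho)\) is the Rayleigh quotient of \(x(\rho)\). By (2),
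\[
\Psi(\rho)-\rho
=\frac{\sum_j w_j(\lambda_j-\rho)^{-3}}{\sum_j w_j(\lambda_j-\rho)^{-4}}
=\frac{3f'(\rho)}{f''(\rho)},
\qquad
f''(\rho)=6\sum_{j}\frac{w_j}{(\lambda_j-\rho)^4}>0.
\tag{4}
\]
Our assumption forces \(m\ge2\), since \(m=1\) would give \(\rho_1=\lambda_1\).

We first record what happens if \(\rho_k\) converges to a point of \(\Lambda\), say \(\rho^*=\lambda_1\). Multiplying both sums in (2) by \((\rho-\rho^*)^2\), we see that
\[
\lim_{\rho\to\rho^*}x(\rho)=x^*:=d_1/w_1.
\tag{5}
\]
So \(x^{(k)}\) converges to an eigenvector for \(\rho^*\).

The rate is not needed for the convergence proof. We compute it as in [4], adding one degenerate case. From (2),
\[
\Psi(\rho)-\rho^*
=\frac{(\rho-\rho^*)^4N(\rho)}{w_1+(\rho-\rho^*)^4\sum_{j\ge2}w_j(\lambda_j-\rho)^{-4}},
\qquad
N(\rho)=\sum_{j\ge2}\frac{w_j(\lambda_j-\rho^*)}{(\lambda_j-\rho)^4},
\tag{6}
\]
and, as \(\rho\to\rho^*\),
\[
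\frac{x(\rho)-x^*}{(\rho-\rho^*)^2}
=\frac{1}{(\rho-\rho^*)^2f(\rho)}\sum_{j\ge2}\frac{d_j-w_jx^*}{(\lambda_j-\rho)^2}
\;\longrightarrow\;
v:=\frac1{w_1}\sum_{j\ge2}\frac{d_j-w_jx^*}{(\lambda_j-\rho^*)^2}.
\]
Here \(v\ne0\), because \(d_2^Tv>0\). If \(N(\rho^*)\neq0\), put \(q=4\) and \(\theta=N(\rho^*)/w_1\). Otherwise put \(q=5\) and \(\theta=N'(\rho^*)/w_1\), and note that \(N'(\rho^*)=4\sum_{j\ge2}w_j(\lambda_j-\rho^*)^{-4}>0\). In both cases \(\theta\neq0\) and
\[
\lim_{k\to\infty}\frac{\rho_{k+1}-\rho^*}{(\rho_k-\rho^*)^q}=\theta,
\qquad
\lim_{k\to\infty}\frac{\|x^{(k+1)}-x^*\|}{\|x^{(k)}-x^*\|^q}=\frac{\theta^2}{\|v\|^{q-1}}.
\tag{7}
\]
Both sequences therefore have order exactly \(q\). The case \(q=5\) arises, for example, for \(A=\operatorname{diag}(-1,0,1)\), \(d=(1,1,1)^T\) and \(\rho^*=0\).

We come to the main result. We say that the MM *stalls* if \(\rho_{k+1}=\rho_k\) for some \(k\). The shifts then stay for ever at a value that is not an eigenvalue, so a run that stalls cannot converge to an eigenpair. Every other run does.

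**Theorem.** *Let \(A\) be real symmetric, let \(d^Tx^{(0)}=1\), and suppose that no shift \(\rho_k\) generated by (1) is an eigenvalue of \(A\). Unless the MM stalls, \(\rho_k\) converges to an eigenvalue \(\rho^*\) whose eigenspace is not orthogonal to \(d\), and \(x^{(k)}\) converges to an eigenvector for \(\rho^*\).*

*Proof.* Let \(x=x^{(k+1)}\). The vector \((A-\rho_{k+1}I)x\) is orthogonal to \(x\) by (1), and \(\|d\|\,\|x\|\ge d^Tx=1\). Using (3) at \(\rho_k\) and at \(\rho_{k+1}\), we obtain
\[
\frac1{f(\rho_k)}=\phi(x,\rho_k)
=\phi(x,\rho_{k+1})+(\rho_{k+1}-\rho_k)^2\|x\|^2
\ge\frac1{f(\rho_{k+1})}+\frac{(\rho_{k+1}-\rho_k)^2}{\|d\|^2}.
\]
Hence \(f(\rho_k)\) is nondecreasing, the positive numbers \(1/f(\rho_k)\) converge, and \(\rho_{k+1}-\rho_k\to0\).

Suppose that \(\{\rho_k\}\) has a cluster point \(p\notin\Lambda\). By monotonicity and continuity, \(f(\rho_k)\le f(p)\) for all \(k\). Since the steps tend to zero, (4) gives \(f'(p)=0\). As \(f''(p)>0\), we have \(f(\rho)>f(p)\) for all \(\rho\ne p\) in a neighbourhood of \(p\). Some \(\rho_k\) lies in this neighbourhood, so it equals \(p\). Then \(\rho_{k+1}=\rho_k\) by (4), and the MM stalls.

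If the MM does not stall, all cluster points therefore lie in the finite set \(\Lambda\). Since \(|\rho_k|\le\|A\|\), the distance from \(\rho_k\) to \(\Lambda\) tends to zero. Since the steps also tend to zero, the point of \(\Lambda\) nearest to \(\rho_k\) is eventually always the same point \(\rho^*\). Thus \(\rho_k\to\rho^*\), and (5) gives the convergence of \(x^{(k)}\). ∎

## 3 Choice of the starting vector

Both corrections to the statement in [4] are needed already for \(n=2\). Take
\[
A=\operatorname{diag}(-1,1),\qquad d=(1,1)^T,\qquad x^{(0)}=(a,1-a)^T,\quad 0<a<1.
\]
Then
\[
\rho_0=\frac{1-2a}{a^2+(1-a)^2}\in(-1,1),
\qquad
\Psi(\rho)=\frac{(1+\rho)^4-(1-\rho)^4}{(1+\rho)^4+(1-\rho)^4}.
\]
Writing \(\rho_0=\tanh t\), we get \(\rho_k=\tanh(4^kt)\). No shift is an eigenvalue and \(d\) is orthogonal to neither eigenspace, so the hypotheses of [4] hold for both eigenvalues. The limit is \(1\) for \(a<1/2\) and \(-1\) for \(a>1/2\). For \(a=1/2\) the method stalls at \(0\).

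In general, stalling is exceptional, and each eigenvalue in \(\Lambda\) attracts all nearby shifts.

**Proposition.** *Fix \(A\) and \(d\), and consider the runs of the MM in which no shift is an eigenvalue.*

(i) *The runs that stall have \(\rho_0\) in a countable set depending only on \(A\) and \(d\). Their starting vectors form a set of measure zero in the hyperplane \(d^Tx=1\).*

(ii) *Let \(\rho^*=\lambda_1\) be any prescribed point of \(\Lambda\). Put \(\delta=\min_{j\ge2}|\lambda_j-\rho^*|\) and \(\tau=\sum_{j\ge2}w_j/w_1\). If*
\[
|\rho_0-\rho^*|<\frac{\delta}{2}\min\{1,(2\tau)^{-1/3}\},
\]
*then \(\rho_k\to\rho^*\) and \(x^{(k)}\to d_1/w_1\).*

*Proof.* Such runs exist only if \(m\ge2\), so we assume this.

(i) By (4), the MM stalls exactly when some \(\rho_k\) is a zero of \(f'\). Since \(f''>0\), there is at most one zero in each of the \(m+1\) intervals of \(\mathbb R\setminus\Lambda\). The rational function \(\Psi\) is not constant, because by (6) it tends to \(\lambda_j\) as \(\rho\to\lambda_j\), for each \(j\). So every point has finitely many preimages under \(\Psi\), and only countably many values \(c\) of \(\rho_0\) lead to a zero of \(f'\).

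For each such \(c\), the starting vectors with \(\rho_0=c\) are zeros of the polynomial \(x^T(A-cI)x\) on the hyperplane. If this polynomial vanished on the whole hyperplane, homogeneity and continuity would give \(A=cI\), contrary to \(m\ge2\). Its zero set therefore has measure zero, and so does the countable union of these sets.

(ii) If \(0<|\rho-\rho^*|\le\delta/2\), then \(|\lambda_j-\rho|\ge|\lambda_j-\rho^*|/2\) for \(j\ge2\), and (6) gives
\[
|\Psi(\rho)-\rho^*|\le\frac{16\tau}{\delta^3}\,|\rho-\rho^*|^4.
\]
By hypothesis \(\kappa=16\tau|\rho_0-\rho^*|^3/\delta^3<1\). Induction yields \(|\rho_k-\rho^*|\le\kappa^k|\rho_0-\rho^*|\), and (5) completes the proof. ∎

## References

[1] W. A. Coppel, The solution of equations by iteration, *Proc. Cambridge Philos. Soc.* 51 (1955), 41–43.

[2] Di Lena, Peluso and Piazza, the work cited as reference 5 in [4] (not consulted directly).

[3] G. E. Forsythe and G. H. Golub, On the stationary values of a second-degree polynomial on the unit sphere, *J. Soc. Indust. Appl. Math.* 13 (1965), 1050–1068.

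[4] E. Galligani, V. Ruggiero and L. Zanni, A minimization method for the solution of large symmetric eigenproblems, *Int. J. Comput. Math.* 70 (1998), 99–115.

[5] T. G. Kolda and J. R. Mayo, Shifted power method for computing tensor eigenpairs, *SIAM J. Matrix Anal. Appl.* 32 (2011), 1095–1124.

[6] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed., Academic Press, New York, 1966.

[7] B. N. Parlett and W. Kahan, On the convergence of a practical QR algorithm, in *Information Processing 68*, North-Holland, Amsterdam, 1969, 114–118.

[8] E. Shen, Rayleigh-Residual Flow I: Normal Matrices, arXiv:2609.24901, 2026.
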